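# Can travellers find a stable way to share rides on their own? A sharp threshold for local coordination in sparse random markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching of travellers into shared rides is a strong equilibrium if there is no group whose members would all prefer to ride together. This notion has been set aside in ridepooling because it seems to require too much coordination. We determine how much it requires in a large sparse random market. There are $n$ statistically identical users, rides of bounded size appear independently, and each user has a bounded mean number of acceptable rides. The costs within a ride may have any symmetric joint law with atomless marginals. That law is what a cost-sharing protocol controls.

With high probability, some matching is blocked by only $o(n)$ rides. Whether users can find an approximate equilibrium depends on one number $R$, computed from the law of the costs. If $R\le1$, they reach any fixed accuracy after each consults a constant number of others. If $R>1$ and an irreducibility condition holds, reaching a sufficiently fine fixed accuracy requires consulting a constant fraction of the whole market.

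Splitting the savings equally always gives $R=0$. With independent costs, rides of two always give $R<1$, whereas rides of three cross the threshold at about $3.88$ acceptable rides per user.

## 1 Introduction

### 1.1 How much coordination does a strong equilibrium need?

A traveller who asks for a shared ride cares about who else is on board, because this affects her detour and her fare. If some travellers would all be better off riding together, the proposed matching is unlikely to last. Fielbaum, Kucharski, Cats and Alonso-Mora (2021) model this situation as the *Co-Travellers Game* (CTG), and call a matching with no such group a *Traditional Strong Equilibrium* (TSE).

They prove that deciding whether a TSE exists is polynomial for groups of two and NP-Complete for groups of three. They also argue that the notion is unsuitable for ridepooling, since a large population cannot coordinate for the sake of one trip. This leads them to weaker notions of equilibrium, and to cost-sharing protocols designed for those notions.

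The coordination argument is informal, and it is not obviously right. Each deviation involves only a few people, so local negotiations might settle almost everybody. Worst-case hardness does not decide the matter for a typical market, particularly if a few dissatisfied groups are tolerated. Nor does it say whether fares make a difference.

We answer these questions for sparse random markets. Under an irreducibility condition there are exactly two regimes. In one, the information a user needs does not grow with the market. In the other, it is proportional to the size of the market. The cost-sharing protocol can move the same travellers from one regime to the other.

### 1.2 An illustrative example

Suppose that every acceptable ride has three members, and that each user belongs on average to $d$ such rides. Before any transfer, each member saves an independent uniform amount compared with travelling alone. Under a first protocol, she keeps her own saving. Under a second, the three savings are pooled and split equally.

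When a user changes her mind about a ride, she can make it available or unavailable to its other members, who may then reconsider their own rides. The number $R$, defined in section 3.1, can be read as the growth rate of this chain reaction. Table 1 gives its values.

| Rides per user, $d$ | $R$, own savings | $R$, equal split |
|---|---|---|
| 2 | 0.75 | 0 |
| 3.876… | 1 | 0 |
| 6 | 1.16 | 0 |

*Table 1: One market under two protocols.*

Approximate equilibria exist in all six cases. In five of them, users can find one locally. When $d=6$ and users keep their own savings, every procedure in which each user consults $o(n)$ others leaves a linear number of blocking rides, with high probability.

### 1.3 Structure of the paper

Section 2 discusses earlier work. Section 3 defines the market and proves the threshold. Section 4 locates the threshold for several ways of sharing costs, and section 5 concludes. The main counting argument is in the appendix.

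## 2 Related works

### 2.1 Stable groups and cost sharing

The CTG is a hedonic game, and a TSE is a core-stable partition. Existence can be decided efficiently for pairs with strict preferences (Irving, 1985), and is NP-Complete for triples (Ng and Hirschberg, 1991). Stable partitions exist when members rank their common groups alike, which some sharing rules guarantee (Farrell and Scotchmer, 1988; Pycia, 2012).

For uniformly random preferences over partners, Pittel (1993) computed the first two moments of the number of stable matchings. Chin and Michelen (2026) proved that there is typically none. Arnosti (2022) describes two-sided markets through a Poisson fixed-point equation, of the same kind as Eq. (1) below. For larger groups, Collins et al. (2020) simulate the core of small random games, and Bullinger and Kraiczy (2024) study individual deviations under random additive utilities.

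### 2.2 Local algorithms and their limits

In two-sided markets with short preference lists, almost stable matchings can be computed locally (Floréen et al., 2010; Hassidim et al., 2016). Communication lower bounds are known for worst-case preferences (Gonczarowski et al., 2019). Our procedures follow the local computation model of Rubinfeld et al. (2011).

Our proofs borrow several ideas.

- Integrating over the users' costs in one or two matchings follows Pittel (1993).
- Strengthening a second-moment bound by concentration follows Frieze (1990).
- The analysis of our local procedure uses the bivariate uniqueness method of Aldous and Bandyopadhyay (2005).
- Excluding algorithms through a gap in the distances between solutions is due to Gamarnik and Sudan (2017). Chen et al. (2019) use such gaps across correlated instances.
- The positive-correlation argument along a chain of instances is due to Huang and Sellke (2025).

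### 2.3 Contribution

We prove three things about the sparse random market of section 3.1. Approximate strong equilibria exist, whatever the dependence among the costs within a ride. They can be found with constant information per user when $R\le1$. For irreducible markets with $R>1$ they require linear information, and even a central operator cannot maintain them gradually as the market changes. To our knowledge, no such threshold was known for coalition formation.

The main new tool is a cancellation. The expected number of pairs of equilibria is bounded by a Poisson likelihood whose intensity is determined by the pair itself. This bound is accurate enough for the lower bound to start exactly where the local procedure stops working.

## 3 The game and the equilibria

### 3.1 Preliminaries

#### 3.1.1 The random market

The users are $P=\{1,\dots,n\}$, and the capacity $k\ge2$ is fixed. Travelling alone costs $1$. A *ride* $G$ is a group of between $2$ and $k$ users, together with a cost $c_i(G)<1$ for each member. We call its positions *seats*.

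Rides are the groups that are acceptable to all their members. Every other group of two or more users, including a subgroup of a ride, has a member who prefers to travel alone, and can be ignored.

For $j=2,\dots,k$, let $\nu_j$ be a finite symmetric measure on $[0,1]^j$ with mass $d_j$, and let $d=\sum_jd_j>0$. The *market* is a Poisson process of rides. Each ordered $j$-tuple of distinct users receives cost vectors with intensity $\nu_j/(jn^{j-1})$. A user therefore has about $d_j$ rides of size $j$ on average. A bounded expected number of groups receive more than one ride, and we regard these as alternative routes.

We assume that the first marginal of $\sum_j\nu_j$ has no atoms. Only rankings matter, so we rescale costs to make this marginal $d$ times Lebesgue measure. The family $\nu=(\nu_j)$ does not depend on $n$. It describes costs *after* fares, so it depends on the protocol.

**Definition 1.** The market is *irreducible* if $\sum_j\nu_j\{u_1<a<u_2\}>0$ for every $a\in(0,1)$.

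In words, every cost level is straddled by some rides. This holds, for instance, if some $\nu_j$ has a positive density.

A *matching* $M$ is a set of disjoint rides, with everybody else travelling alone. Let $x_i$ be the cost of user $i$ in $M$. A ride $G$ *blocks* $M$ if $c_i(G)<x_i$ for all $i\in G$.

**Definition 2.** A matching is an *$\varepsilon$-TSE* if at most $\varepsilon n$ rides block it. A $0$-TSE is a TSE.

#### 3.1.2 Decentralised procedures

**Definition 3.** In a *$q$-procedure*, each user consults at most $q$ users, starting with herself. She chooses them adaptively, anywhere in the market. Consulting a user reveals all that user's rides, with all their members and costs. She then names one of her own rides, or none. A ride is executed if all its members name it, and the remaining users travel alone.

Users know $n$ and $\nu$, have unlimited computing power, and share a random seed that is independent of the market.

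#### 3.1.3 The number $R$

The *profile* of a matching is the function $u\mapsto\frac1n|\{i:x_i\ge u\}|$ on $[0,1]$. It gives the share of users who would accept a seat of cost $u$. For $f:[0,1]\to[0,1]$ and bounded $\varphi$, define

$$\Lambda_f(u)=\sum_j\int\mathbf 1_{\{u_1<u\}}\prod_{l=2}^jf(u_l)\,d\nu_j,$$

$$K_f\varphi(u)=\sum_j\int\mathbf 1_{\{u_1<u\}}\prod_{l=2}^jf(u_l)\,\Big(\sum_{l=2}^j\varphi(u_l)\Big)\,d\nu_j.$$

Suppose that other users accept seats independently, with probabilities given by $f$. Then $\Lambda_f(u)$ is the mean number of rides available to a user at a cost below $u$. We call a function $S$ *consistent* if

$$S=e^{-\Lambda_S}.\tag{1}$$

The map $S\mapsto e^{-\Lambda_S}$ is continuous and preserves the compact convex set of $d$-Lipschitz functions with values in $[e^{-d},1]$. By Schauder's theorem, the consistent functions form a non-empty compact set.

The operator $K_S$ on $C[0,1]$ is positive. It is also compact, as it maps the unit ball to a bounded family of uniformly Lipschitz functions. Let $R(S)$ be its spectral radius.

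**Definition 4.** $R=\min\{R(S):S\text{ is consistent}\}$.

The minimum is attained because $R(S)$ is continuous in $S$: the inequality $S'\le(1+\delta)S$ gives $K_{S'}\le(1+\delta)^{k-1}K_S$.

#### 3.1.4 Standard tools

Constants may depend on $\nu$. "With high probability" (w.h.p.) refers to $n\to\infty$.

*Poisson processes* (Last and Penrose, 2017). For a Poisson process $\Pi$ of finite intensity $\mu$, the Mecke formula states that, for $F\ge0$,

$$\mathbb E\sum_{A\subseteq\Pi}F(A,\Pi\setminus A)=\int\mathbb E\,F(\omega,\Pi)\,d\omega,\qquad d\omega=\sum_{m\ge0}\frac{\mu^{\otimes m}}{m!}.$$

A Poisson process of intensity $w\mu$ has density $e^{-\int w\,d\mu}\prod_{z\in\omega}w(z)$ with respect to $d\omega$.

*Local structure.* Up to any fixed distance, the neighbourhoods of two users can be coupled w.h.p. with two independent random trees. In such a tree, each user has new rides according to a Poisson process of intensity $\sum_j\nu_j$, and their other members are new users. Neighbourhood sizes have bounded moments of every order. By Chebyshev's inequality, averages of polynomially bounded local statistics converge in probability to their expectations on the tree.

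Applying this to squared neighbourhood sizes and using Cauchy–Schwarz gives:

> **(L)** W.h.p., for every $\beta$ and every set of at most $\beta n$ users, at most $C\sqrt\beta\,n$ rides contain one of these users or somebody who has a ride in common with one of them.

*The Krein–Rutman theorem.* If a compact positive operator $K$ on $C[0,1]$ has spectral radius $r>0$, there is a non-zero finite positive measure $\ell$ with $\ell(K\varphi)=r\,\ell(\varphi)$ for all $\varphi$.

### 3.2 Pairs of equilibria

Two markets are *$\rho$-correlated* if they have the form $J_0\cup J_1$ and $J_0\cup J_2$, where $J_0,J_1,J_2$ are independent Poisson processes with $\rho$, $1-\rho$ and $1-\rho$ times the market's intensity.

Take a matching in each market, with cost vectors $x,y$ and profiles $S_1,S_2$. Define

$$Q(u)=\tfrac1n|\{i:\min(x_i,y_i)\ge u\}|,\qquad D=\sup_u\,(S_1+S_2-2Q)(u).$$

The expression in the supremum is the share of users who would accept cost $u$ in exactly one of the matchings. Changing the rides of $m$ users therefore changes $D$ by at most $m/n$.

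We call $(\rho,S_1,S_2,Q)$ a *solution* if $\rho\in[0,1]$, both $S_1$ and $S_2$ are consistent, and

$$Q=S_1S_2\,e^{\rho\Lambda_Q},\qquad 0\le Q\le\min(S_1,S_2).\tag{2}$$

**Lemma 1.**

*a) For every $\eta>0$ there are $\varepsilon,c>0$ such that the following holds for all large $n$ and all $\rho\in[0,1]$. With probability at least $1-e^{-cn}$, every pair of $\varepsilon$-TSE of two $\rho$-correlated markets has $(\rho,S_1,S_2,Q)$ within uniform distance $\eta$ of a solution.*

*b) The number $N$ of TSE of one market satisfies $\mathbb EN^2\le e^{o(n)}$.*

*Proof.* In the appendix. ∎

The solutions change character at $R=1$.

**Lemma 2.**

*a) If $R(S)\le1$ and $(1,S,S,Q)$ is a solution, then $Q=S$.*

*b) Suppose that the market is irreducible and $R>1$. Put $\gamma_0=e^{-d}(1-R^{-1/(k-1)})$. Every solution has either $D\ge\gamma_0$, or both $D=0$ and $\rho=1$.*

*Proof.* For consistent $S$ and $a\in[0,1)$, let $K^a\varphi=K_S(\varphi\mathbf 1_{(a,1]})$. This operator is compact and positive, and $K^0=K_S$. For $\varphi\ge0$ we have $K^a\varphi\le(k-1)d\int_a^1\varphi$. Any Krein–Rutman measure $\ell$ of $K^a$ is thus dominated by a multiple of Lebesgue measure on $(a,1]$. In particular, $\ell$ is positive on every continuous function that is positive on $(a,1]$.

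a) Let $\varphi=\log(S/Q)=\Lambda_S-\Lambda_Q$. This function is continuous, non-decreasing and zero at $0$. Suppose that it is not identically zero, and let $a<1$ be its last zero. With $\sigma=\sum_{l\ge2}\varphi(u_l)$,

$$\varphi(u)=\sum_j\int\mathbf 1_{\{u_1<u\}}\prod_{l\ge2}S(u_l)\,(1-e^{-\sigma})\,d\nu_j.$$

The function $K^a\varphi$ is the same integral with $\sigma$ in place of $1-e^{-\sigma}$. Hence $K^a\varphi\ge\varphi$, with strict inequality on $(a,1]$. Iterating shows that $K^a$ has spectral radius $r\ge1$. Then

$$(r-1)\ell(\varphi)=\ell(K^a\varphi-\varphi)>0.$$

So $R(S)\ge r>1$, a contradiction.

b) Let $\varphi_1=\log(S_1/Q)$ and $\varphi_2=\log(S_2/Q)$. By Eqs. (1)–(2), $\varphi_2=\Lambda_{S_1}-\rho\Lambda_Q$, and symmetrically for $\varphi_1$. Both are continuous, non-decreasing and zero at $0$. If $D=0$, then $(1-\rho)\Lambda_{S_1}=0$, so $\rho=1$.

Suppose now that $D>0$. Since $S_1=Qe^{\varphi_1}$ and $e^\sigma-1\ge\sigma$,

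$$\varphi_2\ge\Lambda_{S_1}-\Lambda_Q\ge K_Q\varphi_1.$$

Adding the symmetric inequality, the non-zero function $\varphi=\varphi_1+\varphi_2$ satisfies $\varphi\ge K_Q\varphi$. If its last zero $a$ were positive, irreducibility and $Q>0$ would give $K_Q\varphi(a)>0=\varphi(a)$. Therefore $\varphi>0$ on $(0,1]$.

We may assume $D<e^{-d}$. Then $Q\ge S_1-D\ge(1-e^dD)S_1$, and so

$$\varphi\ge(1-e^dD)^{k-1}K_{S_1}\varphi.$$

Integrating against the Krein–Rutman measure of $K_{S_1}$ gives $1\ge(1-e^dD)^{k-1}R$. This says that $D\ge\gamma_0$. ∎

### 3.3 Approximate equilibria exist

**Theorem 1.** *Consider the market of section 3.1, with any value of $R$.*

*a) For every $\varepsilon>0$, an $\varepsilon$-TSE exists w.h.p.*

*b) For every $\eta>0$ there is $\varepsilon>0$ such that, w.h.p., the profile of every $\varepsilon$-TSE is within $\eta$ of a consistent function.*

*Proof.* Part b) is Lemma 1a) with $\rho=1$ and two copies of the same matching.

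For a), we first show that $\mathbb EN\ge e^{-o(n)}$. Write

$$\bar\nu=\sum_j\frac nj\,\nu_j,\qquad g(f)=\sum_j\frac1j\int\prod_{l=1}^jf(u_l)\,d\nu_j.$$

The market can be generated by drawing cost vectors with intensity $\bar\nu$, filling the seats with independent uniform users, and discarding rides in which a user is repeated.

Consider a collection $\omega$ of cost vectors with $s\le n$ seats in total. It becomes a matching with probability $\prod_{r<s}(1-r/n)$. Its profile is then

$$S_\omega(u)=1-\tfrac1n|\{\text{seats of cost below }u\}|.$$

The number of other rides that block it is Poisson with mean at most $ng(S_\omega)$. Fix a consistent $S$. The Mecke formula and a change of measure give

$$\mathbb EN\ge\mathbb E_S\left[\mathbf 1_{\{s\le n\}}\;e^{n(g(S)-g(S_\omega))}\,\frac{\prod_{r<s}(1-r/n)}{\prod_{\text{seats }u}S(u)}\right],\tag{3}$$

where under $\mathbb E_S$ the collection $\omega$ is Poisson with intensity $\prod_lS(u_l)\,\bar\nu$.

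Under this law, the mean number of seats of cost below $u$ is $n\int_0^uS\,d\Lambda_S=n(1-S(u))$. Hence $S_\omega\to S$ uniformly, in probability. Number the seats from $0$ in order of cost. Ties occur only within a ride, so seat $r$, of cost $u$, satisfies $1-r/n=S_\omega(u)+O(1/n)$. Since $S\ge e^{-d}$, the bracket in Eq. (3) is at least $e^{-o(n)}$ w.h.p. Thus $\mathbb EN\ge e^{-o(n)}$, and Lemma 1b) yields

$$\mathbb P(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge e^{-o(n)}.\tag{4}$$

Let $Y$ be the least number of users whose removal, along with their rides, leaves a market with a TSE. Removing all the members of one group of a TSE leaves a TSE of the remaining market. It follows that one ride changes $Y$ by at most $k$. If a ride is added among the remaining users, remove the current group of one of its members. If a ride in use is deleted, remove its members.

Given their number $m$, the rides are independent. The conditional mean of $Y$ is $k$-Lipschitz in $m$, and $m$ is Poisson with mean $O(n)$. The bounded differences inequality and the Poisson tail bound therefore give numbers $a_n$ with

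$$\mathbb P(|Y-a_n|\ge\delta n)\le e^{-c(\delta)n}$$

for every $\delta>0$ and large $n$, where $c(\delta)>0$. By Eq. (4), $a_n\le\delta n$, so $Y\le2\delta n$ w.h.p.

Take a TSE of the remaining users and let the removed users travel alone. Every blocking ride contains a removed user. By (L), there are at most $\varepsilon n$ such rides if $\delta$ is small enough. ∎

### 3.4 Equilibria in a changing market

A *drifting market* with $T$ steps is a sequence $I^0,\dots,I^T$ that starts from a random market. At each step, every ride survives independently with probability $e^{-1/T}$, and new rides arrive with $1-e^{-1/T}$ times the market's intensity. This Markov chain is stationary and reversible. The markets $I^0$ and $I^t$ are $e^{-t/T}$-correlated.

**Theorem 2.** *Suppose that the market is irreducible and $R>1$. There are $\varepsilon,\gamma,c>0$ such that the following holds for all large $n$ and every $T\ge1$. With probability at least $1-Te^{-cn}$, every sequence $M^0,\dots,M^T$ of $\varepsilon$-TSE of $I^0,\dots,I^T$ has a step at which at least $\gamma n$ users change their ride.*

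*Proof.* Apply Lemma 1a) with $\eta=\gamma_0/16$ to each of the $T$ pairs $(I^0,I^t)$. Suppose that its conclusion holds for all of them. Let $D_t$ be the value of $D$ for $(M^0,M^t)$. It is within $4\eta$ of its value at a solution, so Lemma 2b) gives

$$D_t\le\gamma_0/4\quad\text{or}\quad D_t\ge3\gamma_0/4.$$

We have $D_0=0$. At $t=T$ the correlation is $1/e<1-\eta$, which forces the second alternative. At some step, therefore, $D_t$ increases by at least $\gamma_0/2$. Take $\gamma=\gamma_0/2$. ∎

With $T=n^3$, w.h.p. each step adds or removes at most one ride. Even so, an operator who maintains an $\varepsilon$-TSE must at some point reassign a constant fraction of all users at once. Neither computing power nor knowledge of the future avoids this.

### 3.5 The threshold for local coordination

**Theorem 3.** *Consider the market of section 3.1.*

*a) If $R\le1$, then for every $\varepsilon>0$ there is a constant $q$, independent of $n$, and a $q$-procedure that produces an $\varepsilon$-TSE w.h.p.*

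*b) If $R>1$ and the market is irreducible, there are $\varepsilon,C>0$ such that, for all $n$ and $q\ge1$, every $q$-procedure produces an $\varepsilon$-TSE with probability at most $C(q/n)^{1/3}$.*

*Proof of a).* Choose a consistent $S$ with $R(S)\le1$. Users negotiate in rounds. In each round, each user is either *willing* or *unwilling* to take each of her rides. A ride is *open* to her if all its other members are willing.

1. In round $0$, user $i$ is willing to take $G$ with probability $S(c_i(G))$, independently for each seat, using the shared seed.
2. In round $t+1$, she is willing to take $G$ exactly when no ride that is cheaper for her was open to her in round $t$.
3. After a fixed round $t$, she names the cheapest ride open to her in that round, if there is one.

A user can compute her choice by consulting everybody within distance $t$. If there are more than $q$ such users, she gives up and names no ride.

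Consider the limiting tree. A user's willingness to take $G$ is determined by her cost in $G$, her initial coin, and the branches through her other rides. Given the costs in $G$, its members thus behave independently. By Eq. (1) and induction, a seat of cost $u$ is accepted with probability $S(u)$ in every round.

Let $Q_t(u)$ be the probability that it is accepted in both rounds $t$ and $t+1$. Then $Q_0=S^2$. A ride is open to its first member in at least one of these rounds with probability $2\prod_{l\ge2}S(u_l)-\prod_{l\ge2}Q_t(u_l)$. Therefore

$$Q_{t+1}=e^{-2\Lambda_S+\Lambda_{Q_t}}=S^2e^{\Lambda_{Q_t}}.$$

This recursion is monotone, $Q_1\ge Q_0$, and $Q_t\le S$. So $Q_t$ increases to a limit $Q$, and $(1,S,S,Q)$ is a solution. By Lemma 2a), $Q=S$.

Call a user *unsettled* if she gives up, or if her willingness for some ride differs between rounds $t$ and $t+1$. On the tree, the latter has probability at most $2d\int_0^1(S-Q_t)$, which tends to zero. For any $\beta>0$, choosing first $t$ and then $q$ large leaves at most $\beta n$ unsettled users w.h.p.

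A settled user names a ride exactly when all its members are willing in round $t$. Consider a ride $G$ whose members are settled, as is everybody who has a ride in common with one of them.

- If all its members are willing, $G$ is executed.
- Otherwise, some member is unwilling in round $t$, and hence in round $t+1$. She therefore names a cheaper ride $H$. All members of $H$ are willing and settled, so $H$ is executed.

In neither case does $G$ block. By (L), at most $C\sqrt\beta\,n$ rides block, which proves a).

*Proof of b).* Take $\varepsilon,\gamma,c$ from Theorem 2. It suffices to prove the bound for each value of the seed, so assume that the procedure is deterministic. Let $p>0$ be its success probability. We run it on every market of a drifting sequence with $T$ steps.

Each consultation reveals a Poisson number of previously unseen rides, with mean at most $d$. A user therefore sees at most $dq$ rides in expectation. Her choice changes in one step only if one of these rides disappears, or a new ride contains somebody she consulted. This has probability at most $2dq/T$.

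A ride that is executed in only one of two consecutive markets has a member whose choice changed. Each such member accounts for at most two of these rides. So the expected number of users whose ride changes is at most $4kdqn/T$.

Call a step *good* if the procedure succeeds at both ends and fewer than $\gamma n$ users change their ride. Consecutive markets are independent and identically distributed given their common rides. The procedure thus succeeds in both with probability at least $p^2$.

Let $T$ be the smallest even integer with $T\ge8kdq/(\gamma p^2)$. By Markov's inequality, a step is good with probability at least $p^2/2$.

Define an operator on square-integrable functions of the market by

$$\mathcal Af(I)=\mathbb E\big[\mathbf 1_{\{\text{the first step is good}\}}f(I^1)\mid I^0=I\big].$$

It is self-adjoint, because the chain is reversible and goodness is symmetric. As $T$ is even, the spectral theorem and Jensen's inequality give

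$$\mathbb P(\text{all }T\text{ steps are good})=\langle1,\mathcal A^T1\rangle\ge\langle1,\mathcal A1\rangle^T\ge(p^2/2)^T.$$

By Theorem 2, this probability is at most $Te^{-cn}\le2^Te^{-cn}$. Hence $cn\le2T\log(2/p)$. Since $T=O(q/p^2)$ and $\log(2/p)\le1/p$, we obtain $p^3=O(q/n)$. Enlarging $C$ covers small $n$. ∎

The linear order in part b) is the best possible. With $q=n$, everybody sees the whole market and can compute the same matching from Theorem 1.

## 4 Cost-sharing protocols and the threshold

### 4.1 Equal split of the savings

The residual-based protocol of Fielbaum et al. (2021), with uniform division, gives every member of a ride the same saving. With costs measured relative to travelling alone, each $\nu_j$ is then concentrated on the diagonal. Such markets are known to be solvable greedily, and our criterion agrees with this.

**Proposition 1.** *If all members of each ride have the same cost, then $R=0$.*

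*Proof.* For $\varphi\ge0$ we have $K_S\varphi(u)\le(k-1)d\int_0^u\varphi$. Hence $\|K_S^r\|\le((k-1)d)^r/r!$, and the spectral radius is zero. ∎

### 4.2 Independent costs

At the other extreme, each user bears an inconvenience of her own, and fares do nothing to offset it.

**Proposition 2.** *Let each $\nu_j$ be $d_j$ times Lebesgue measure. The market is irreducible, and its only consistent function is $S(u)=e^{-\lambda u}$, where*

$$\lambda=\sum_jd_jm^{j-1},\qquad m=\frac{1-e^{-\lambda}}\lambda.$$

*Moreover,*

$$R=\kappa\Big(1-\frac{\lambda}{e^\lambda-1}\Big),\qquad\kappa=\frac1\lambda\sum_j(j-1)d_jm^{j-1}.\tag{5}$$

*Proof.* Irreducibility is immediate. With $m=\int_0^1S$, we have $\Lambda_S(u)=u\sum_jd_jm^{j-1}$. This gives the form of $S$ and the equation for $\lambda$. The equation has one root, because $m$ decreases in $\lambda$. Next,

$$K_S\varphi(u)=u\,\frac{\kappa\lambda}{m}\int_0^1S\varphi.$$

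This operator has rank one. Its non-zero eigenvalue is $\frac{\kappa\lambda}m\int_0^1ue^{-\lambda u}\,du$, which equals the expression in Eq. (5). ∎

The factor $\kappa$ is a weighted mean of the number of co-travellers. If all rides are pairs, then $\kappa=1$ and $R<1$ at every density.

If all rides have size $k\ge3$, then $\kappa=k-1$ and $d=\lambda^k/(1-e^{-\lambda})^{k-1}$. Both $d$ and $R$ increase with $\lambda$, and $R$ runs from $0$ to $k-1$. There is therefore a single critical density.

### 4.3 Imperfectly aligned costs

Independence is not needed for the transition. It also occurs when the costs within a ride are very strongly correlated, provided that they keep a positive continuous density.

**Proposition 3.** *Let all rides have size $k\ge3$. Let $\nu_k$ have density $d\cdot w$, where $w$ is a fixed probability density that is continuous and strictly positive on $[0,1]^k$. Then the market is irreducible and $\liminf_{d\to\infty}R\ge k-1$.*

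*Proof.* Irreducibility follows from $w>0$. Take any consistent $S$; the estimates below are uniform in this choice. Put $\Lambda=\Lambda_S$, $m=\int_0^1S$ and $A=dm^{k-1}$. Let $U=(U_2,\dots,U_k)$ have independent coordinates with density $S/m$. Then

$$\Lambda'(t)=A\,\mathbb E\,w(t,U),\qquad(K_S\Lambda)'(t)=(k-1)A\,\mathbb E[w(t,U)\Lambda(U_2)].$$

In particular, $\Lambda'/A$ lies between two positive constants. If $A$ stayed bounded along a sequence $d\to\infty$, then $m$ would be bounded away from zero, contradicting $A=dm^{k-1}$. So $A\to\infty$ and $U\to0$ in probability. It follows that $\Lambda'(t)=(1+o(1))A\,w(t,0)$, uniformly in $t$.

The variable $\Lambda(U_2)$ has density proportional to $e^{-z}A/\Lambda'(\Lambda^{-1}(z))$ on $[0,\Lambda(1)]$. The factor multiplying $e^{-z}$ is bounded, and tends to $1/w(0,\dots,0)$ for each fixed $z$. Hence $\Lambda(U_2)$ converges in law to an exponential variable of mean one.

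Fatou's lemma and the uniform continuity of $w$ now give $\mathbb E[w(t,U)\Lambda(U_2)]\ge(1-o(1))w(t,0)$, uniformly in $t$. Integrating in $t$ yields $K_S\Lambda\ge(k-1-o(1))\Lambda$. Iterating this inequality gives $R(S)\ge k-1-o(1)$. ∎

### 4.4 Synthesis and analysis

Table 2 evaluates Eq. (5) at $R=1$. By Theorem 1b), $1-e^{-\lambda}$ is the limiting share of users who are pooled in equilibrium.

| Ride size | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Critical number of rides per user | none | 3.88 | 2.23 | 1.57 | 1.22 |
| Share of pooled users at the threshold | – | 72% | 53% | 42% | 35% |

*Table 2: The threshold for independent costs and a single ride size.*

These densities are low. For a sense of scale, the Amsterdam instance of Fielbaum et al. (2021) has 400 users, with 928 acceptable pairs, 305 triples and 74 larger groups. Counting the last as groups of four, Eq. (5) gives $R\approx0.88$. Raising demand by 40%, so that $d_j$ is multiplied by $1.4^{j-1}$, gives $R\approx1.01$. This is only an illustration, since the real network is clustered and its costs are dependent.

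## 5 Synthesis, conclusions and future research

In irreducible sparse random markets, the objection that strong equilibria need system-wide coordination is correct exactly when $R>1$. Approximate equilibria exist on both sides of this threshold. Up to it, a short negotiation among neighbours finds one. Beyond it, sufficiently accurate equilibria require information about a constant fraction of the market, and cannot be maintained by small adjustments.

This gives cost-sharing protocols a second role. They determine which matchings are stable, and also whether users can find a stable matching locally.

The results have limits. They concern approximate equilibria. The lower bound concerns the information available to each user, and does not exclude a fast central algorithm. The market is locally tree-like, and a subgroup of an acceptable ride is not automatically acceptable.

Three questions follow. Does a threshold persist when rides come from a road network and their subgroups are usually acceptable? Can a central operator find an approximate equilibrium in polynomial time when $R>1$? And what are the smallest transfers within rides that bring a given market down to $R\le1$?

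## Appendix

### Proof of Lemma 1

We use $\bar\nu$ and $g$ from the proof of Theorem 1. Constants hidden in $O(\cdot)$ depend only on $k$ and $d$. Fix $\delta\in(0,1)$ with $1/\delta$ an integer.

**Step 1: patterns.** Let $M_1$ and $M_2$ be matchings of the two markets. Almost surely, no user has the same cost in two different rides.

Call a seat of a ride in $M_1\cup M_2$ *first* if its cost is $\min(x_i,y_i)$ for its occupant $i$, and *second* otherwise. A ride that belongs to both matchings is counted once, and all its seats are first.

Give each of these rides a *mark* that records:

- which of $J_0,J_1,J_2$ contains it;
- which matchings use it;
- which of its seats are first.

The *pattern* $\omega$ is the collection of marked cost vectors, with the users' names erased. It determines $S_1$, $S_2$ and $Q$. Indeed, $n(1-S_a(u))$ counts the seats of $M_a$ of cost below $u$, and $n(1-Q(u))$ counts the first seats of cost below $u$. Write $W_a=S_a-Q$ and $Z_\omega=(Q,W_1,W_2)$.

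A mark is *defective* if the ride is in $J_0$, is used by only one matching, and has only first seats. Such a ride blocks the other matching. We may therefore restrict attention to patterns that arise from a pair of matchings and have at most $2\varepsilon n$ defective marks.

**Step 2: the cancellation.** Given $Z=(Q,W_1,W_2)$, define the *weight* $w_Z$ of a marked cost vector as the product of the following factors:

- $\rho$ if the ride is in $J_0$, and $1-\rho$ otherwise;
- $Q(u)$ for each first seat of cost $u$;
- $W_a(u)$ for each second seat of cost $u$, if the ride is in $M_a$.

Fill the seats of a pattern with independent uniform users, in order of increasing cost. To respect the marks, a first seat of cost $u$ must go to a user with no cheaper seat. There are $nQ(u)$ such users. A second seat of $M_a$ must go to a user who has a cheaper seat in the other matching and none in $M_a$. There are $nW_a(u)$ such users. The probability of a valid filling, multiplied by the factors $\rho$ and $1-\rho$ from the intensities, is thus at most $\prod_{z\in\omega}w_{Z_\omega}(z)$.

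Now fix a cost vector, and abbreviate $[f]=\prod_lf(u_l)$. The weights of its non-defective marks add up to

$$\rho[Q]+\sum_{a=1}^2\Big((1-\rho)[S_a]+\rho\big([S_a]-[Q]\big)\Big)=[S_1]+[S_2]-\rho[Q].\tag{6}$$

The integral of this expression against $\bar\nu$ is $nL(Z)$, where $L(Z)=g(S_1)+g(S_2)-\rho g(Q)$.

The same expression governs blocking. A further ride with this cost vector and uniform users blocks $M_a$ with probability $[S_a]$, and blocks both matchings with probability $[Q]$. So the number of further rides that block a matching in a market containing them is Poisson with mean $nL(Z_\omega)-O(1)$. The error comes from discarding rides with a repeated user.

A Poisson variable of mean $h$ is at most $b$ with probability at most $\delta^{-b}e^{-(1-\delta)h}$. Let $N(B)$ count the pairs of $\varepsilon$-TSE whose pattern lies in a set $B$. The Mecke formula gives

$$\mathbb EN(B)\le\delta^{-2\varepsilon n}e^{O(\delta n+1)}\int_Be^{-nL(Z_\omega)}\prod_{z\in\omega}w_{Z_\omega}(z)\,d\omega.\tag{7}$$

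Here $d\omega$ is built from $\bar\nu$ and the counting measure on marks. If $Z_\omega$ did not depend on $\omega$, and defective marks were excluded, the integrand would be exactly the density of a Poisson process.

**Step 3: rounding.** The functions $S_1,S_2,Q$ are monotone. Round each up and down to a step function on a grid of mesh $\delta$ in both coordinates, obtaining $S_a^\pm$ and $Q^\pm$. Put

$$\hat Z=(Q^+,\;S_1^+-Q^-,\;S_2^+-Q^-).$$

Its components take values in $[0,1]$, dominate those of $Z_\omega$, and differ from them by at most $4\delta$ in $L^1$. The number of possible $\hat Z$ depends only on $\delta$.

Let $\mathbb P_{\hat Z}$ be the Poisson law on marked cost vectors with intensity $w_{\hat Z}\bar\nu$ for non-defective marks and $\delta w_{\hat Z}\bar\nu$ for defective ones. Each marginal of each $\nu_j$ has density at most $d$. So whenever $\omega$ is rounded to $\hat Z$, the total intensity is $nL(Z_\omega)+O(\delta n)$.

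Rounding only increases the weights, and at most $2\varepsilon n$ of them acquire the factor $\delta$. Eq. (7) therefore gives

$$\mathbb EN(B)\le\delta^{-4\varepsilon n}e^{O(\delta n+1)}\sum_{\hat Z}\mathbb P_{\hat Z}\big(\omega\in B\text{ and }\omega\text{ is rounded to }\hat Z\big).\tag{8}$$

Take $\rho=1$ and $\varepsilon=0$, and bound each probability by one. Then $\limsup\frac1n\log\mathbb EN^2\le O(\delta)$. As $\delta$ is arbitrarily small, part b) follows.

**Step 4: the equations.** Consider the system

$$1-S_a(u)=\int_0^uS_a\,d\Lambda_{S_a}\quad(a=1,2),\qquad1-Q(u)=\int_0^uQ\,d\big(\Lambda_{S_1}+\Lambda_{S_2}-\rho\Lambda_Q\big).\tag{9}$$

For a pattern, the left-hand sides are the three seat counts of Step 1, divided by $n$.

The right-hand sides are the means of the same normalised counts under the intensity $w_Z\bar\nu$ on non-defective marks. Indeed, the marks in which $M_a$ uses the ride have total weight $[S_a]$. Those in which the seat in position $1$ is first have total weight

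$$Q(u_1)\Big(\prod_{l\ge2}S_1(u_l)+\prod_{l\ge2}S_2(u_l)-\rho\prod_{l\ge2}Q(u_l)\Big).$$

By symmetry, summing over the $j$ positions cancels the factor $1/j$ in $\bar\nu$.

Fix $\zeta\in(0,1)$. Let $B$ be the set of patterns for which some equation in (9) fails by more than $\zeta$ at some $u$. If $\omega$ is rounded to $\hat Z$, the means under $\mathbb P_{\hat Z}$ differ from the right-hand sides of (9) by $O(\delta)$. For $\delta$ small in terms of $\zeta$, a pattern in $B$ must therefore have a normalised count that deviates from its $\mathbb P_{\hat Z}$-mean by more than $\zeta/2$.

Each ride contributes at most $k$ to a count, and the total intensity is $O(n)$. The counts are monotone in $u$ and their normalised means are $O(1)$-Lipschitz, so it suffices to check $O(1/\zeta)$ values of $u$. Bernstein's inequality for Poisson sums bounds each probability in Eq. (8) by

$$O(1/\zeta)\,e^{-c_1\zeta^2n},$$

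where $c_1>0$ depends only on $k$ and $d$.

Choose $\delta$ so that the term $O(\delta n)$ in Eq. (8) is at most $c_1\zeta^2n/4$. Then choose $\varepsilon>0$ with $4\varepsilon\log(1/\delta)\le c_1\zeta^2/4$. For large $n$, uniformly in $\rho$,

$$\mathbb P(N(B)>0)\le\mathbb EN(B)\le e^{-c_1\zeta^2n/4}.$$

**Step 5: compactness.** It remains to show that, for small enough $\zeta$, a tuple $(\rho,S_1,S_2,Q)$ that satisfies (9) up to $\zeta$ is within $\eta$ of a solution. Otherwise, take a sequence of counterexamples with $\zeta\to0$.

The right-hand sides of (9) are uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a tuple of Lipschitz functions, together with a limiting value of $\rho$. The limit satisfies (9) exactly, and $0\le Q\le\min(S_1,S_2)$.

Each equation in (9) has the form $1-f(u)=\int_0^uf\,dH$ with $H$ Lipschitz and $H(0)=0$, which forces $f=e^{-H}$. Hence $S_a=e^{-\Lambda_{S_a}}$ and $Q=S_1S_2e^{\rho\Lambda_Q}$. The limit is a solution, contradicting the choice of the sequence. This proves part a). ∎
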